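\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A sharp damping threshold for BFGS stepsizes in multiobjective conjugate gradient methods without line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Zhao, Tang and Yang (arXiv:2312.02461) replaced the line search in multiobjective conjugate gradient methods by a formula containing a damping factor $\delta$ and a matrix, which they compute by a BFGS update. We determine how large a fixed $\delta\in(0,1]$ can be. The objectives are $\mu$-strongly convex with $L$-Lipschitz gradients, where $\mu\le1\le L$ and $\kappa=L/\mu$. The initial matrix is the identity, and non-descent directions are reset. For steepest descent and the nonnegative Polak--Ribi\`ere--Polyak and Hestenes--Stiefel parameters, we prove linear convergence when $\delta\le\frac{27}{64}(\kappa+1)^{-2}$. The constant $27/64$ is optimal: with any larger constant and large $\kappa$, these methods cycle on a smooth biobjective problem in the plane. For a single objective their threshold has order $\kappa^{-1}$, so a second objective costs a full factor of $\kappa$. With two or more objectives, the order $\kappa^{-2}$ is also exact for the conjugate descent parameter and for the Fletcher--Reeves parameter scaled by a fixed $\xi\in(1/2,1)$.
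\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Problems in design, planning and learning often involve several criteria that have no common minimizer. One then looks for Pareto optimal points. These can be computed by merging the criteria into one function \cite{miettinen}, or by descent methods, which decrease all criteria together and need no weights chosen in advance \cite{fs}.

We study descent methods for the problem
\begin{equation}\label{mop}
\min_{x\in\R^n}\ F(x)=(f_1(x),\ldots,f_m(x))^\top .
\end{equation}
Let $\psi(x,d)=\max_i\ip{\nabla f_i(x)}{d}$, and let $v^k=v(x^k)$ be the steepest descent direction at $x^k$ (see Section~\ref{sec:2}). The conjugate gradient (CG) methods of Lucambio P\'erez and Prudente \cite{lp18} take the form
\[
x^{k+1}=x^k+t_kd^k,\qquad d^0=v^0,\qquad d^k=v^k+\beta_kd^{k-1}.
\]
Their Fletcher--Reeves (FR), conjugate descent (CD), Polak--Ribi\`ere--Polyak (PRP) and Hestenes--Stiefel (HS) parameters are
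\begin{align*}
\beta_k^{\rm FR}&=\frac{\|v^k\|^2}{\|v^{k-1}\|^2},&
\beta_k^{\rm PRP}&=\frac{\psi(x^{k-1},v^k)-\psi(x^k,v^k)}{\|v^{k-1}\|^2},\\
\beta_k^{\rm CD}&=\frac{\|v^k\|^2}{-\psi(x^{k-1},d^{k-1})},&
\beta_k^{\rm HS}&=\frac{\psi(x^{k-1},v^k)-\psi(x^k,v^k)}{\psi(x^k,d^{k-1})-\psi(x^{k-1},d^{k-1})}.
\end{align*}
We write SD, PRP+, HS+ and FR$_\xi$ for the rules $\beta_k=0$, $\max\{\beta_k^{\rm PRP},0\}$, $\max\{\beta_k^{\rm HS},0\}$ and $\xi\beta_k^{\rm FR}$, respectively.

The stepsize $t_k$ is usually found by a Wolfe line search; see \cite{lp18} and, for recent convergence results and counterexamples, \cite{lp26}. Extending a scalar rule of Sun and Zhang \cite{sz}, Chen, Zhao, Tang and Yang \cite{czty} proposed instead the formula
\begin{equation}\label{tk}
t_k=-\frac{\delta\,\psi(x^k,d^k)}{\ip{d^k}{B^kd^k}} .
\end{equation}
Their convergence theorems require that the eigenvalues of all $B^k$ lie in an interval $[a_{\min},a_{\max}]$ and that $0<\delta<a_{\min}/L$. They report that $B^k=I$ performs poorly, and all their tabulated results for \eqref{tk} use the BFGS matrices
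\begin{equation}\label{bfgs}
B^0=I,\qquad B^{k+1}=B^k-\frac{B^ks^k(B^ks^k)^\top}{\ip{s^k}{B^ks^k}}+\frac{y^k(y^k)^\top}{\ip{s^k}{y^k}} .
\end{equation}
Here $s^k=x^{k+1}-x^k$ and $y^k=\sum_i\lambda_i^k(\nabla f_i(x^{k+1})-\nabla f_i(x^k))$, where $\lambda^k$ is a multiplier of $v^k$. For these matrices $a_{\min}$ depends on the iterates, and hence on $\delta$, so the theorems of \cite{czty} supply no admissible $\delta$ in advance. In the experiments of \cite{czty}, $\delta$ starts at $1$ and is halved whenever an objective increases. This brings back the function evaluations that \eqref{tk} was meant to avoid.

In this paper we ask for which fixed $\delta\in(0,1]$ the scheme \eqref{tk}--\eqref{bfgs} converges without that safeguard. We consider $\mu$-strongly convex objectives with $L$-Lipschitz gradients and $\mu\le1\le L$, and we reset non-descent directions to $v^k$. Let $\delta_m(\kappa)$ be the supremum of the values of $\delta$ that give convergence on all such problems with $m$ objectives and $L/\mu=\kappa$. For SD, PRP+ and HS+ we prove that
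\[
\lim_{\kappa\to\infty}\kappa^2\delta_m(\kappa)=\frac{27}{64}\quad\text{for every }m\ge2,
\qquad\text{whereas}\qquad \frac1{8\kappa}\le\delta_1(\kappa)\le\frac6\kappa .
\]
For CD, and for FR$_\xi$ with $1/2<\xi<1$, we prove that $\delta_m(\kappa)$ has order $\kappa^{-2}$ when $m\ge2$. The convergence proofs assume nothing about the spectrum of $B^k$. They also show that PRP+ and HS+ coincide with SD when $\delta\le\frac{27}{64}(\kappa+1)^{-2}$, which is asymptotically their whole safe range. The matching examples are periodic orbits with $n=m=2$.

The gap between one and two objectives comes from a phenomenon found by Svaiter \cite{svaiter}: the map $v(\cdot)$ is in general only H\"older continuous with exponent $1/2$. A short step can therefore turn $v$ far enough to reach a direction in which the updated matrix reports almost no curvature. The closest earlier example we know is the four-point cycle of Burdakov, Dai and Huang \cite{bdh} for the Barzilai--Borwein method on a strongly convex function of one variable. Our Lemma~\ref{lem:1d} is a damped version of it, and gives only the bound $6/\kappa$. Prescribing the iterates first and fitting a function afterwards is a standard device in nonconvex counterexamples for BFGS \cite{dai,masc,diao}. Those examples use quasi-Newton directions and line searches, while here the matrix only sets the steplength. We also use the trace argument for BFGS (see \cite{bn}) and the smooth convex interpolation technique of \cite{thg}.

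Section~\ref{sec:2} fixes the problem class and the algorithm. Section~\ref{sec:3} collects properties of the stepsize, and Section~\ref{sec:4} proves convergence. Section~\ref{sec:5} constructs the cycles and derives the thresholds. Section~\ref{sec:6} closes with some remarks.

\section{Preliminaries}\label{sec:2}

We use the Euclidean inner product and norm. The steepest descent direction $v(x)$ is the minimizer of $\psi(x,d)+\frac12\|d\|^2$ over $d$. We recall the following facts from \cite{fs,svaiter}. The vector $-v(x)$ is the element of least norm in the convex hull of the gradients. Thus $v(x)=-\sum_i\lambda_i\nabla f_i(x)$ for some $\lambda$ in the unit simplex, called a multiplier. The map $v$ is continuous, $x$ is Pareto critical if and only if $v(x)=0$, and
\begin{equation}\label{psi}
\psi(x,v(x))=-\|v(x)\|^2,\qquad \psi(x,d)\ge-\ip{v(x)}{d}\quad\text{for all }d .
\end{equation}
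The function $\psi(x,\cdot)$ is sublinear, and $d$ is a descent direction if $\psi(x,d)<0$.

\begin{assumption}\label{A}
Each $f_i$ is $\mu$-strongly convex on $\R^n$ and has an $L$-Lipschitz gradient, where $0<\mu\le1\le L$ and $L/\mu=\kappa$.
\end{assumption}

The normalization $\mu\le1\le L$ says that $B^0=I$ is a possible Hessian. Let $\mathcal F_m(\kappa)$ be the class of problems \eqref{mop}, in any dimension, that satisfy Assumption~\ref{A} for some $\mu$ and $L$. These classes increase with $\kappa$. In them, a Pareto critical point is the unique minimizer of a weighted sum of the objectives, so it is Pareto optimal.

\begin{algorithm}
\caption{CG method with the BFGS stepsize and fixed damping}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\R^n$, $\delta\in(0,1]$ and a rule for $\beta_k$. Set $B^0=I$.
\For{$k=0,1,2,\ldots$}
\State Compute $v^k$ and a multiplier $\lambda^k$. Stop if $v^k=0$.
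\State Set $d^k=v^k$ if $k=0$, and $d^k=v^k+\beta_kd^{k-1}$ otherwise.
\State If $\psi(x^k,d^k)\ge0$, reset $d^k=v^k$.
\State Set $x^{k+1}=x^k+t_kd^k$ with $t_k$ from \eqref{tk}, and compute $B^{k+1}$ from \eqref{bfgs}.
\EndFor
\end{algorithmic}
\end{algorithm}

The theorems of \cite{czty} either assume or imply that each $d^k$ is a descent direction. The reset makes this true for every $\delta$; see also Remark~\ref{rem:reset}. In \cite{czty} the update is skipped if $\ip{s^k}{y^k}\le0$, which cannot happen under Assumption~\ref{A}.

\begin{definition}
Fix a rule for $\beta_k$. A value $\delta\in(0,1]$ is \emph{safe} for $\mathcal F_m(\kappa)$ if every run of Algorithm~\ref{alg} on every problem of this class stops or satisfies $\liminf_k\|v^k\|=0$. The supremum of the safe values is denoted by $\delta_m(\kappa)$.
\end{definition}

\section{The BFGS stepsize and its properties}\label{sec:3}

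Assumption~\ref{A} holds throughout this section and the next. Put
\[
e^k=\frac{d^k}{\|d^k\|},\qquad q_k=\ip{e^k}{B^ke^k},\qquad \sigma_k=\|s^k\|,\qquad u^k=\frac{y^k}{\sigma_k},\qquad \eta_k=\ip{u^k}{e^k},
\]
and $u_i^k=(\nabla f_i(x^{k+1})-\nabla f_i(x^k))/\sigma_k$. By \eqref{tk} and \eqref{psi},
\begin{equation}\label{step}
s^k=\sigma_ke^k,\qquad \sigma_k=-\frac{\delta\,\psi(x^k,e^k)}{q_k}\le\frac{\delta\|v^k\|}{q_k}.
\end{equation}
In particular, the step does not depend on the length of $d^k$. By \cite[Theorem 2.1.12]{nesterov}, each $u=u_i^k$ satisfies $\|u\|^2+\mu L\le(L+\mu)\ip{u}{e^k}$, that is,
\begin{equation}\label{ball}
\Bigl\|u-\frac{L+\mu}2e^k\Bigr\|\le\frac{L-\mu}2 .
\end{equation}
The convex combination $u^k$ lies in the same ball. Hence
\begin{equation}\label{ball2}
\mu\le\eta_k\le\|u^k\|\le L,\qquad \|u^k\|^2\le L\eta_k,\qquad \|u^k-\eta_ke^k\|^2\le(\eta_k-\mu)(L-\eta_k).
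\end{equation}

We begin with standard properties of the update. Let $J$ be the rotation of $\R^2$ by $\pi/2$.

\begin{lemma}\label{lem:bfgs}
The matrices $B^k$ are positive definite, $B^{k+1}e^k=u^k$, and the following hold.
\begin{enumerate}
\item[\rm(i)] $q_{k+1}\ge\ip{u^k}{e^{k+1}}^2/\eta_k$.
\item[\rm(ii)] With $\tau_k=\|B^ke^k\|^2/q_k$, we have $\sum_{k<K}\tau_k\le n+LK$. Moreover, $\sum_{k<K}1/q_k\ge K/(2L)$ for $K\ge n$.
\item[\rm(iii)] If $n=2$ and $b_k=\det B^k/q_k$, then
\[
B^{k+1}=b_k\,Je^k(Je^k)^\top+u^k(u^k)^\top/\eta_k,\qquad \det B^{k+1}=b_k\eta_k .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The update preserves positive definiteness because $\eta_k>0$, and \eqref{bfgs} gives $B^{k+1}e^k=u^k$. Item (i) is the Cauchy--Schwarz inequality for $e^k$ and $e^{k+1}$ in the inner product defined by $B^{k+1}$.

By \eqref{ball2}, $\operatorname{tr}B^{k+1}\le\operatorname{tr}B^k-\tau_k+L$, which gives the first bound in (ii). Since $q_k\le\tau_k$ and $L\ge1$, we get $\sum_{k<K}1/q_k\ge K^2/(n+LK)\ge K/(2L)$ for $K\ge n$. Item (iii) follows by writing \eqref{bfgs} in the basis $e^k,Je^k$.
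\end{proof}

The next lemma bounds the rotation of $v$ in one step. It refines the two-point comparison in the proof of \cite[Theorem 3.1]{svaiter}.

\begin{lemma}\label{lem:turn}
Suppose that $L\sigma_k<\|v^k\|$. Then $v^{k+1}\neq0$, and the angle $\vartheta_k$ between $v^k$ and $v^{k+1}$ is acute. With $c_k=\ip{u^k}{v^{k+1}}/\|v^{k+1}\|$, we have
\begin{align}
\|v^{k+1}\|&\le\|v^k\|\cos\vartheta_k-\sigma_kc_k,\label{decr}\\
\|v^k\|\sin^2\vartheta_k&\le\sigma_k(L-c_k\cos\vartheta_k)\le2L\sigma_k.\label{turn}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{psi} and the Lipschitz condition,
\[
\ip{v^{k+1}}{v^k}\ge-\psi(x^{k+1},v^k)\ge\|v^k\|^2-L\sigma_k\|v^k\|>0 .
\]
Thus $\vartheta_k$ is acute and $\|v^{k+1}\|\cos\vartheta_k\ge\|v^k\|-L\sigma_k$. The vector $y^k-v^k$ is a convex combination of the gradients at $x^{k+1}$. Therefore $\ip{y^k-v^k}{v^{k+1}}\le-\|v^{k+1}\|^2$, which is \eqref{decr}. Multiplying \eqref{decr} by $\cos\vartheta_k$ and comparing the two bounds gives \eqref{turn}.
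\end{proof}

\begin{lemma}\label{lem:zero}
{\rm(i)} If $\ip{u_i^k}{v^{k+1}}\ge0$ for all $i$, then $\beta_{k+1}=0$ for PRP+ and HS+.

{\rm(ii)} If $L\delta\le q_k$, then $f_i(x^{k+1})<f_i(x^k)$ for all $i$.
\end{lemma}
\begin{proof}
The hypothesis of (i) gives $\psi(x^k,v^{k+1})\le\psi(x^{k+1},v^{k+1})$, so the common numerator is nonpositive. Both denominators are positive, that of HS by strong convexity. For (ii), the descent lemma and \eqref{step} give
\[
f_i(x^{k+1})-f_i(x^k)\le\sigma_k\psi(x^k,e^k)\Bigl(1-\frac{L\delta}{2q_k}\Bigr)<0.\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:4}

The proofs in this section share one induction. A lower bound on $q_k$ makes the step short, a short step limits the rotation of the direction, and Lemma~\ref{lem:bfgs}(i) then returns the same lower bound on $q_{k+1}$. We assume that $v^0\ne0$.

\begin{theorem}\label{thm:sd}
Consider Algorithm~\ref{alg} with SD, PRP+ or HS+ under Assumption~\ref{A}, and let
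\[
\delta\le\frac{27}{64(\kappa+1)^2}.
\]
Then $\beta_k=0$ for all $k\ge1$, every objective decreases at every step, and $\{x^k\}$ converges to a Pareto optimal point. Moreover,
\[
\|v^K\|\le\exp(-\delta K/12)\,\|v^0\|\qquad\text{for all }K\ge n+\log_2(3\kappa).
\]
\end{theorem}
\begin{proof}
Put $\gamma=\sqrt{3/8}$, $\nu=1/(\kappa+1)\le1/2$ and $S=\frac98\nu(1-\nu)<1$. We show by induction that $d^k=v^k$ and $q_k\ge\gamma^2\mu$. This holds for $k=0$ because $q_0=1\ge\mu$.

Assume that it holds for $k$. Then $\sigma_k=\delta\|v^k\|/q_k$ and $L\delta/q_k\le S$. Lemma~\ref{lem:turn} gives
\[
\sin^2\vartheta_k\le2S<4\nu(1-\nu),\qquad\text{so}\qquad \cos\vartheta_k>1-2\nu=\frac{L-\mu}{L+\mu}.
\]
Hence every vector in the ball \eqref{ball} has a positive inner product with $v^{k+1}$. By Lemma~\ref{lem:zero}(i), $\beta_{k+1}=0$. Also $c_k>0$, so \eqref{turn} improves to $\sin^2\vartheta_k\le S$.

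Write $\eta_k=\mu r^2$ with $r\ge1$. By \eqref{ball2},
\begin{equation}\label{key1}
\frac{c_k}{\sqrt{\mu\eta_k}}\ge r\cos\vartheta_k-\sqrt{(1-r^{-2})(\kappa-1)S}.
\end{equation}
Since $\frac98=3\gamma^2=8\gamma^4$, we have the identity
\begin{equation}\label{key2}
r^2(r-\gamma)^2-\tfrac98(r^2-1)=(r-2\gamma)^2(r^2+2\gamma r+2\gamma^2)\ge0 .
\end{equation}
Set $a=1-\frac32\nu$. Then $(\kappa-1)S=\frac98(1-2\nu)(1-\nu)\le\frac98a^2$. By \eqref{key2}, the square root on the right of \eqref{key1} is therefore at most $a(r-\gamma)$. Furthermore, $\cos\vartheta_k\ge\sqrt{1-S}\ge1-\frac9{16}\nu$, so that $\cos\vartheta_k-a\ge\frac58(1-a)\ge\gamma(1-a)$. Consequently
\[
\frac{c_k}{\sqrt{\mu\eta_k}}\ge r(\cos\vartheta_k-a)+a\gamma\ge\gamma .
\]
Lemma~\ref{lem:bfgs}(i) yields $q_{k+1}\ge\gamma^2\mu$, which completes the induction. We have also shown that $c_k\ge\gamma\mu$. The objectives decrease by Lemma~\ref{lem:zero}(ii).

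For the rate, write $e^{k+1}=e^k\cos\vartheta_k+w$, where $\|w\|^2\le S$. Then
\[
q_{k+1}=c_k\cos\vartheta_k+\ip{B^{k+1}e^{k+1}}{w}\le c_k+\sqrt{Sq_{k+1}\tau_{k+1}}\le c_k+\tfrac12q_{k+1}+\tfrac12S\tau_{k+1}.
\]
As $S\le9/(8\kappa)$ and $c_k\ge\gamma\mu$, this gives $q_{k+1}/c_k\le2+2\tau_{k+1}/L$. Let $K\ge n+\log_2(3\kappa)$. Lemma~\ref{lem:bfgs}(ii) gives $\sum_{k=1}^K\tau_k\le n+L(K+1)\le2LK$, so the mean of $q_{k+1}/c_k$ over $0\le k<K$ is at most $6$. In addition, $q_K/q_0\ge3/(8\kappa)\ge2^{-K}$. Two applications of the arithmetic--geometric mean inequality now give
\[
\frac1K\sum_{k<K}\frac{c_k}{q_k}\ge\Bigl(\frac{q_K}{q_0}\Bigr)^{1/K}\Bigl(\prod_{k<K}\frac{q_{k+1}}{c_k}\Bigr)^{-1/K}\ge\frac1{12}.
\]
By \eqref{decr}, $\|v^{k+1}\|\le(1-\delta c_k/q_k)\|v^k\|$, and the rate follows. Finally, the steplengths $\sigma_k\le\|v^k\|/L$ are summable, so $\{x^k\}$ converges to a zero of $v$.
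\end{proof}

We next treat directions that do not reduce to $v^k$.

\begin{theorem}\label{thm:fr}
Consider Algorithm~\ref{alg} under Assumption~\ref{A}. Suppose either that $0\le\beta_k\le\xi\beta_k^{\rm FR}$ for all $k$ with $0<\xi<1$, or that $\beta_k=\beta_k^{\rm CD}$ for all $k$ and $\xi=2/3$. If
\[
\delta\le\frac{(1-\xi)^2}{720\,\kappa^2},
\]
then no reset occurs, every objective decreases at every step, and $\{x^k\}$ converges to a Pareto optimal point. Moreover, $\|v^K\|\le\exp\bigl(-(1-\xi)\delta K/(4\kappa)\bigr)\|v^0\|$ for $K\ge n$.
\end{theorem}
\begin{proof}
Let $T=1/(3\sqrt\kappa)$. We prove by induction that
\begin{equation}\label{inv}
q_k\ge\frac\mu4,\qquad \psi(x^k,d^k)\le-\|v^k\|^2,\qquad \|d^k\|\le\frac{\|v^k\|}{1-\xi},\qquad \tan\angle(d^k,v^k)\le\xi T .
\end{equation}
The angle here is acute by \eqref{psi}. The case $k=0$ is clear, so assume \eqref{inv} for all indices up to $k$.

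By \eqref{step} and \eqref{turn}, $\sin^2\vartheta_k\le8\delta\kappa$. Thus $\vartheta_k^2\le20\delta\kappa$ and $\vartheta_k\le(1-\xi)T/2$. The angle $\omega=\angle(d^k,v^{k+1})$ is therefore at most $T<\pi/4$, and $\tan\omega\le\xi T+2\vartheta_k\le T$. By \eqref{ball2}, every unit vector $z$ with $\angle(e^k,z)\le\omega$ satisfies
\begin{equation}\label{cone}
\ip{u^k}{z}\ge\bigl(\eta_k-T\sqrt{L\eta_k}\bigr)\cos\omega\ge\frac23\cdot\frac3{\sqrt{10}}\,\eta_k\ge\frac{\eta_k}2 .
\end{equation}
In particular, \eqref{decr} gives
\begin{equation}\label{decr2}
\|v^{k+1}\|\le\|v^k\|-\mu\sigma_k/2 .
\end{equation}

The Lipschitz condition gives $\psi(x^{k+1},d^k)\le(1-L\delta/q_k)\psi(x^k,d^k)\le\frac12\psi(x^k,d^k)$. Hence
\[
\psi(x^{k+1},v^{k+1}+\beta_{k+1}d^k)\le-\|v^{k+1}\|^2+\tfrac12\beta_{k+1}\psi(x^k,d^k)\le-\|v^{k+1}\|^2,
\]
and there is no reset. For CD the middle expression equals $-\frac32\|v^{k+1}\|^2$. The same bound one step earlier shows that $\beta_{k+1}^{\rm CD}\le\frac23\beta_{k+1}^{\rm FR}$ if $k\ge1$.

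Let $\rho=\beta_{k+1}\|d^k\|/\|v^{k+1}\|$. If $\beta_{k+1}\le\xi\beta_{k+1}^{\rm FR}$, then \eqref{inv} and \eqref{decr2} give $\rho\le\xi/(1-\xi)$. The only other case is CD with $k=0$, where $\rho=\|v^1\|/\|v^0\|\le1$ and the same bound holds. Thus $\|d^{k+1}\|\le\|v^{k+1}\|/(1-\xi)$ and
\[
\tan\angle(d^{k+1},v^{k+1})=\frac{\rho\sin\omega}{1+\rho\cos\omega}\le\frac{\rho}{1+\rho}\tan\omega\le\xi T .
\]
Since $d^{k+1}$ is a nonnegative combination of $d^k$ and $v^{k+1}$, we may take $z=e^{k+1}$ in \eqref{cone}. Lemma~\ref{lem:bfgs}(i) then gives $q_{k+1}\ge\mu/4$, which completes the induction.

By \eqref{inv}, $\sigma_k\ge(1-\xi)\delta\|v^k\|/q_k$. The rate follows from \eqref{decr2} and Lemma~\ref{lem:bfgs}(ii). The remaining claims follow as in Theorem~\ref{thm:sd}.
\end{proof}

For one objective, much less damping is enough.

\begin{theorem}\label{thm:one}
Consider Algorithm~\ref{alg} with SD, PRP+ or HS+ under Assumption~\ref{A}. If $m=1$ and $\delta\le1/(8\kappa)$, then $v^k\to0$.
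\end{theorem}
\begin{proof}
Suppose that $d^k=v^k$ and $q_k\ge\mu/4$, as is true for $k=0$. Then $t_k=\delta/q_k\le1/(2L)$ and $v^{k+1}=\|v^k\|(e^k-t_ku^k)$. By \eqref{ball2},
\[
\|e^k-t_ku^k\|^2\le1-t_k\eta_k,\qquad \ip{u^k}{e^k-t_ku^k}\ge\eta_k/2 .
\]
Lemmas~\ref{lem:zero}(i) and \ref{lem:bfgs}(i) give $d^{k+1}=v^{k+1}$ and $q_{k+1}\ge\mu/4$. Hence $\|v^{k+1}\|^2\le(1-\mu t_k)\|v^k\|^2$ for all $k$, and $\sum_kt_k=\infty$ by Lemma~\ref{lem:bfgs}(ii).
\end{proof}

\section{Counterexamples}\label{sec:5}

This section shows that the bounds of Section~\ref{sec:4} have the right order, and that the constant in Theorem~\ref{thm:sd} is optimal. We divide the rules into two groups and attach a number $\rho$ to each rule.
\begin{itemize}
\item[-] Group I consists of SD, PRP+ and HS+. Here $\rho=1$.
\item[-] Group II consists of FR$_\xi$ with $1/2<\xi<1$ and of CD, for which we put $\xi=2/3$. Here $\rho=(1-\xi)/2$.
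\end{itemize}
In both groups let $A=\rho^{-2}$.

\begin{theorem}\label{thm:cycle}
Fix a rule from Group I or II and a constant $C>\frac{27}{64}A^2$. For every sufficiently small $\delta>0$, there are a problem in $\mathcal F_2(\sqrt{C/\delta})$ with $C^\infty$ objectives on $\R^2$ and a starting point for which Algorithm~\ref{alg} never stops and $(x^k,B^k)$ is periodic. In particular, $\inf_k\|v^k\|>0$.
\end{theorem}

Half of the orbit consists of $N$ short steps and one long step. During the short steps the two objectives take turns in determining $v^k$, so the direction zigzags. Each turn lets us control $q_{k+1}$, and we lower it gradually, past the barrier $\frac38\mu$ of Theorem~\ref{thm:sd}. The last turn makes $q_N$ so small that the long step lands at $-x^0$, with the initial matrix restored.

\subsection{The search directions}

Fix an increasing $C^1$ function $\phi$ on $[0,1]$ with
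\begin{equation}\label{phi}
\phi(0)=\tfrac56,\qquad \phi(1)=4,\qquad \int_0^1\ln\phi(t)\,dt=0 .
\end{equation}
One choice is $\ln\phi(t)=\ln\frac56+t^p\ln\frac{24}5$, where $p+1=\ln\frac{24}5/\ln\frac65$. Define $\eps>0$, $N$ and $\phi_k$ by
\[
\delta=\tfrac{16}3A^2\eps^4,\qquad N=2\lceil\eps^{-3/2}\rceil,\qquad \phi_k=\phi(k/N).
\]
Let $\omega\in[0,9]$ be a parameter. All $O(\cdot)$ and $o(\cdot)$ terms in the construction refer to $\eps\to0$ and are uniform in $\omega$ and in the indices.

For $0\le k\le N$ put
\[
\alpha_k=-A\eps\,\omega k/N\quad(k\text{ even}),\qquad \alpha_k=A\eps(\phi_k-\omega k/N)\quad(k\text{ odd}).
\]
Then
\begin{equation}\label{Delta}
\Delta_k:=(-1)^k(\alpha_{k+1}-\alpha_k)=A\eps\phi_k+O(\eps^{5/2}),\qquad \alpha_{k+1}-\alpha_{k-1}=O(\eps^{5/2}).
\end{equation}
Define
\[
r_0=1,\qquad r_{k+1}=r_k(\cos\Delta_k-\eps^{5/2}),\qquad v^k=r_k(\cos\alpha_k,\sin\alpha_k)^\top .
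\]
Let $d^0=v^0$, $d^k=v^k+\bar\beta_kd^{k-1}$ and $e^k=d^k/\|d^k\|$. Here $\bar\beta_k=0$ in Group I, $\bar\beta_k=\xi r_k^2/r_{k-1}^2$ for FR$_\xi$, and $\bar\beta_k=r_k^2/\ip{v^{k-1}}{d^{k-1}}$ for CD. For now these are only prescribed vectors; Section~\ref{sec:run} shows that the algorithm generates them. Write $\hat e=v^0=(1,0)^\top$, and let $\theta_k$ be the signed angle from $e^k$ to $e^{k+1}$.

\begin{lemma}\label{lem:dir}
For small $\eps$ there is $\omega\in[0,9]$, with $\omega=0$ in Group I, such that:
\begin{enumerate}
\item[\rm(i)] $v^k=\hat e+o(1)$ and $e^k=\hat e+O(\eps)$ for $0\le k\le N$;
\item[\rm(ii)] $v^{k-1}-v^{k+1}=A^2\eps^2\phi_k^2(\hat e+o(1))$ for $1\le k<N$;
\item[\rm(iii)] $|\theta_k|\ge(1-o(1))\eps\phi_k$ for $0\le k<N$;
\item[\rm(iv)] $\ip{v^{k-1}-v^k}{z}\ge r_{k-1}\eps^{5/2}$ for $z\in\{v^k/r_k,e^k\}$ and $1\le k\le N$;
\item[\rm(v)] $e^N$ is a positive multiple of $v^0+v^N$.
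\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $r_k$ decreases, and $r_k=1-O(N\eps^2)=1-o(1)$. All $\alpha_k$ are $O(\eps)$. By induction, $d^k$ is well defined and lies in the cone spanned by $v^0,\ldots,v^k$, so its polar angle $\chi_k$ is $O(\eps)$. This proves (i). Item (ii) follows from \eqref{Delta} and from $r_{k+1}=r_{k-1}(1-A^2\eps^2\phi_k^2+O(\eps^{5/2}))$.

We claim that, for $k\ge1$,
\begin{equation}\label{chi}
\chi_k-\chi_{k-1}=\rho_k(\alpha_k-\chi_{k-1})\qquad\text{for some }\rho_k\in[\rho,1].
\end{equation}
In Group I this holds with $\rho_k=1$. In Group II we have $\|d^k\|\le r_k/(1-\xi)$. For FR$_\xi$ this follows by induction, and for CD it follows from $\bar\beta_k\|d^{k-1}\|=(1+o(1))r_k$. The angle $\chi_k$ lies between $\chi_{k-1}$ and $\alpha_k$, and
\[
\|d^k\|\sin(\chi_k-\chi_{k-1})=r_k\sin(\alpha_k-\chi_{k-1}).
\]
Since the angles are small, \eqref{chi} follows.

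Put $D_k=(-1)^k(\alpha_{k+1}-\chi_k)$. By \eqref{chi}, $D_0=\Delta_0$ and $D_k=\Delta_k-(1-\rho_k)D_{k-1}$. As $\Delta_k/\Delta_{k-1}=1+o(1)$, induction gives
\[
0<\Delta_k-(1-\rho)\Delta_{k-1}\le D_k\le\Delta_k\qquad(1\le k<N).
\]
Thus $|\theta_k|=\rho_{k+1}D_k\ge(1-o(1))\rho^2\Delta_k$, which is (iii). Moreover, $(-1)^{k-1}(\alpha_k-\chi_k)=(1-\rho_k)D_{k-1}\in[0,\Delta_{k-1}]$, so $\chi_k$ lies between $\alpha_{k-1}$ and $\alpha_k$. Every unit vector $z$ with polar angle in that interval satisfies
\[
\ip{v^{k-1}-v^k}{z}\ge r_{k-1}\cos\Delta_{k-1}-r_k=r_{k-1}\eps^{5/2},
\]
which proves (iv).

In Group I, (v) holds because $\chi_N=\alpha_N=0$. In Group II, let $\bar\alpha$ be the polar angle of $v^0+v^N$. Since $r_N<1$, we have $\alpha_N/2\le\bar\alpha\le0$, while $\alpha_N\le\chi_N\le\alpha_{N-1}$. For $\omega=0$ this gives $\chi_N\ge0=\bar\alpha$. For $\omega=9$ it gives $\chi_N\le(-5+o(1))A\eps<-\frac92A\eps\le\bar\alpha$. Both angles are continuous in $\omega$, so they agree for some $\omega\in[0,9]$.
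\end{proof}

\subsection{The iterates and the gradients}

Fix $\omega$ as in Lemma~\ref{lem:dir}. Define $\Gamma\in(0,1)$ by $C=\frac{27}{64}A^2/\Gamma^2$, and set
\[
\mu=\frac23,\qquad L=\frac3{16\Gamma\eps^2},\qquad\text{so that}\qquad \delta(L/\mu)^2=C .
\]
We start the algorithm from $B^0=q_0I$, with $q_0=36/25$, and rescale at the end. Prescribe
\begin{equation}\label{qs}
q_k=\phi_k^{-2},\quad \sigma_k=\frac{\delta\ip{v^k}{e^k}}{q_k}\quad(0\le k<N),\qquad
\sigma_N=\frac{\|v^0+v^N\|}{q_0},\quad q_N=\frac{\delta\ip{v^N}{e^N}}{\sigma_N}.
\end{equation}
Then $\sigma_k=(1+o(1))\delta\phi_k^2$ for $k<N$, the number $q_N$ has exact order $\eps^4$, and $q_0\ge q_1\ge\cdots\ge q_N$. Define
\[
x^0=-\frac12\sum_{k=0}^N\sigma_ke^k,\qquad x^{k+1}=x^k+\sigma_ke^k\quad(0\le k\le N).
\]
Since $N\delta=o(1)$,
\begin{equation}\label{pts}
x^{N+1}=-x^0,\qquad x^k=-\hat e/q_0+o(1)\quad(0\le k\le N).
\end{equation}

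We now choose secant vectors that make the update produce the values $q_k$. Put
\[
\eta=(q_1\cdots q_N)^{1/N},\qquad b_0=q_0,\qquad b_{k+1}=b_k\eta/q_{k+1}.
\]
By \eqref{phi} and $N^{-1}\ln q_N=o(1)$, we have $\eta=1+o(1)$. Also $b_N=b_0=q_0$. The sequence $\ln b_k$ is convex because $q_k$ is nonincreasing, so $b_k\le q_0$ for all $k$. For $0\le k<N$ we may therefore define
\begin{equation}\label{chat}
\hat c_k=\sqrt{\eta(q_{k+1}-b_k\sin^2\theta_k)}=\sqrt{q_{k+1}(\eta-b_{k+1}\sin^2\theta_k)}=(1+o(1))\sqrt{q_{k+1}}>0
\end{equation}
and
\[
\zeta_k=\frac{\hat c_k-\eta\cos\theta_k}{\sin\theta_k},\qquad u^k=\eta e^k+\zeta_kJe^k .
\]
Then $\ip{u^k}{e^k}=\eta$ and $\ip{u^k}{e^{k+1}}=\hat c_k$.

For $k\le N-2$, Lemma~\ref{lem:dir}(iii) gives $\eps|\zeta_k|\le|\phi_k-1|/\phi_k^2+o(1)$, and $|t-1|/t^2\le1/4$ for all $t\ge5/6$. For $k=N-1$ we have $\hat c_k=o(1)$ and $\phi_k=4+o(1)$. In both cases $\eps|\zeta_k|\le\frac14+o(1)$. On the other hand, $(\eta-\mu)(L-\eta)=(1+o(1))/(16\Gamma\eps^2)$. As $\Gamma<1$, for small $\eps$ we obtain
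\begin{equation}\label{strict}
\zeta_k^2<(\eta-\mu)(L-\eta),\qquad \sigma_ku^k=O(\eps^3)\qquad(0\le k<N).
\end{equation}

Let $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$. The gradients to be realized are
\begin{equation}\label{grad}
\nabla f_{i(k)}(x^k)=-v^k,\qquad \nabla f_{i(k+1)}(x^k)=-w^k\qquad(0\le k\le N),
\end{equation}
where
\[
w^0=v^1+(A^2\eps^2\phi_0^2+3\eps^{5/2})\hat e,\qquad w^{k+1}=v^k-\sigma_ku^k .
\]
Over step $k<N$, the gradient of $f_{i(k)}$ changes by $\sigma_ku^k$, and we call the step \emph{flat} for this objective. By Lemma~\ref{lem:dir}(ii), \eqref{strict} and the definition of $w^0$, the gradient of the other objective changes by
\begin{equation}\label{steep}
w^k-v^{k+1}=A^2\eps^2\phi_k^2(\hat e+o(1))=\Gamma L\sigma_k(\hat e+o(1)),
\end{equation}
and we call the step \emph{steep} for it. For each objective, flat and steep steps alternate.

\subsection{The objective functions}

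\begin{lemma}\label{lem:interp}
For small $\eps$ there are even functions $f_1,f_2\in C^\infty(\R^2)$ that are $\mu$-strongly convex, have $L$-Lipschitz gradients and satisfy \eqref{grad}.
\end{lemma}
\begin{proof}
Fix one objective and let $g^k$ be its prescribed gradient at $x^k$. Put
\[
\ell=L-\mu,\qquad p^k=g^k-\mu x^k,\qquad z^k=x^k-p^k/\ell\qquad(0\le k\le N).
\]
For $k<N$ write $p^{k+1}-p^k=\ell\sigma_kP^k$, so that $z^{k+1}-z^k=\sigma_k(e^k-P^k)$. On a flat step, $P^k=(u^k-\mu e^k)/\ell=O(\eps)$. On a steep step, $P^k=\Gamma\hat e+o(1)$ by \eqref{steep}. For $0\le a,b<N$ set
\[
G_{ab}=\ip{p^{a+1}-p^a}{z^{b+1}-z^b}=\ell\sigma_a\sigma_b\ip{P^a}{e^b-P^b}.
\]
The ratios $\sigma_k/\delta$ with $k<N$ lie in $[\frac12,17]$. Hence there is $c>0$, independent of $\eps$, such that
\begin{equation}\label{G}
G_{ab}\ge c\,\ell\delta^2\quad\text{if $a$ and $b$ are steep},\qquad G_{ab}\ge-o(1)\,\ell\delta^2\quad\text{for all }a,b .
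\end{equation}
If $a$ is flat, then $G_{aa}=\sigma_a^2\bigl((\eta-\mu)(L-\eta)-\zeta_a^2\bigr)/\ell>0$ by \eqref{strict}.

Let $h_0=0$ and $h_{k+1}=h_k+\frac12\ip{p^k+p^{k+1}}{z^{k+1}-z^k}$. For $0\le j<k\le N$, telescoping gives
\begin{align*}
h_k-h_j-\ip{p^j}{z^k-z^j}&=\frac12\sum_{j\le a<k}G_{aa}+\sum_{j\le a<b<k}G_{ab},\\
h_j-h_k-\ip{p^k}{z^j-z^k}&=\frac12\sum_{j\le a<k}G_{aa}+\sum_{j\le b<a<k}G_{ab}.
\end{align*}
Both expressions are positive if $k-j=1$. If $M=k-j\ge2$, at least $M/3$ of the steps involved are steep. In each expression the coefficients add up to $M^2/2$, and those with both indices steep add up to at least $M^2/18$. By \eqref{G}, both expressions are at least $(c/18-o(1))M^2\ell\delta^2>0$.

Next, \eqref{pts} gives $p^k=-(1-\mu/q_0)\hat e+o(1)$ and $z^k=-\hat e/q_0+o(1)$. Also $h_k=O(N\delta)=o(1)$. Hence, for all $j$ and $k$,
\[
h_k-h_j-\ip{p^j}{-z^k-z^j}=\frac2{q_0}\Bigl(1-\frac\mu{q_0}\Bigr)+o(1)>0 .
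\]
These strict inequalities show that the even convex function
\[
H(z)=\max_{0\le j\le N}\ \max_{\pm}\ \bigl\{h_j+\ip{p^j}{\pm z-z^j}\bigr\}
\]
is affine with gradient $p^k$ near each $z^k$.

The Moreau envelope $x\mapsto\min_z\{H(z)+\frac\ell2\|x-z\|^2\}$ is even and convex, and its gradient is $\ell$-Lipschitz. For $x$ near $x^k=z^k+p^k/\ell$, the minimum is attained at $z=x-p^k/\ell$, so the gradient of the envelope there is $p^k$. Convolution with an even, nonnegative $C^\infty$ kernel of unit mass and sufficiently small support preserves all these properties. Adding $\frac\mu2\|x\|^2$ gives the required function.
\end{proof}

\subsection{The periodic orbit}\label{sec:run}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Take $f_1,f_2$ from Lemma~\ref{lem:interp}, and start at $x^0$ with $B^0=q_0I$. The definition of $w^0$ and \eqref{Delta} give
\begin{equation}\label{slack0}
\ip{w^0-v^0}{\hat e}=r_1\cos\Delta_0+A^2\eps^2\phi_0^2+3\eps^{5/2}-1=(2+o(1))\eps^{5/2}.
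\end{equation}
Together with Lemma~\ref{lem:dir}(iv) and \eqref{strict}, this yields
\[
\ip{w^k-v^k}{v^k}>0,\qquad \ip{w^k-v^k}{e^k}>0\qquad(0\le k\le N).
\]
The first inequality shows that $v(x^k)=v^k$, with a unique multiplier that puts all weight on $f_{i(k)}$. The second shows that $\psi(x^k,d^k)=-\ip{v^k}{d^k}<0$. In Group II the parameter of the algorithm is therefore $\bar\beta_k$ for $1\le k\le N$. In Group I, both gradient changes over step $k<N$ have a positive inner product with $v^{k+1}$, by \eqref{chat} and \eqref{steep}. So $\beta_{k+1}=0=\bar\beta_{k+1}$ by Lemma~\ref{lem:zero}(i).

Suppose that the algorithm has reached $x^k$ with direction $d^k$, and that
\[
\ip{e^k}{B^ke^k}=q_k,\qquad \det B^k=b_kq_k .
\]
This is true for $k=0$. By \eqref{step} and \eqref{qs}, the next iterate is $x^{k+1}$. If $k<N$, then $y^k=\sigma_ku^k$, and Lemma~\ref{lem:bfgs}(iii) and \eqref{chat} give
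\[
\ip{e^{k+1}}{B^{k+1}e^{k+1}}=b_k\sin^2\theta_k+\hat c_k^2/\eta=q_{k+1},\qquad \det B^{k+1}=b_k\eta=b_{k+1}q_{k+1}.
\]
By induction the algorithm reaches $x^{N+1}=-x^0$. Since $N$ is even and $\nabla f_1$ is odd, Lemma~\ref{lem:dir}(v) gives
\[
y^N=\nabla f_1(-x^0)-\nabla f_1(x^N)=v^0+v^N=q_0\sigma_Ne^N .
\]
As $b_N=q_0$, Lemma~\ref{lem:bfgs}(iii) gives $B^{N+1}=q_0I=B^0$.

It remains to examine the trial direction $d=-v^0+\beta_{N+1}d^N$ at $x^{N+1}$. In Group I it is a multiple of $v^0$, so it is either a positive multiple of $-v^0$ or is reset to $-v^0$. Its length affects neither the next step, by \eqref{step}, nor the vanishing of the next parameter, by Lemma~\ref{lem:zero}(i).

In Group II, \eqref{psi} gives $\psi(x^{N+1},d)\ge-1+\beta_{N+1}\ip{v^0}{d^N}$. For CD,
\[
\beta_{N+1}\ip{v^0}{d^N}=\frac{\ip{v^0}{v^0+v^N}}{\ip{v^N}{v^0+v^N}}>1,
\]
because $r_N<1$. For FR$_\xi$,
\[
\beta_{N+1}\ip{v^0}{d^N}=\sum_{j=0}^N\xi^{N+1-j}\frac{\ip{v^0}{v^j}}{r_j^2}=\frac{\xi}{1-\xi}+o(1)>1,
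\]
because $\xi>1/2$. In both cases $d$ is reset to $-v^0$.

The objectives are even, so the run now repeats with opposite signs: $x^{k+N+1}=-x^k$ and $B^{k+N+1}=B^k$ for all $k$. Finally, divide $F$ and all $B^k$ by $q_0$. This changes neither the iterates nor $L/\mu=\sqrt{C/\delta}$. It gives $B^0=I$, and the new constants satisfy $\mu/q_0\le1\le L/q_0$.
\end{proof}

\begin{remark}\label{rem:reset}
In Group I the cycle is not caused by the reset. We have $\ip{w^N}{\hat e}=r_N+(1+o(1))\eps^{5/2}$, so \eqref{slack0} shows that the coefficient in
\[
\beta_{N+1}^{\rm HS}d^N=\frac{1+\ip{w^N}{\hat e}}{\ip{w^0}{\hat e}+r_N}\,\hat e
\]
is less than $1$. Hence HS+, like SD, generates only descent directions. The matrices are periodic, so their eigenvalues lie in some interval $[a_{\min},a_{\max}]$. Thus the run satisfies every hypothesis of the HS+ theorem of \cite{czty} except $\delta<a_{\min}/L$.

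For PRP+, replace the term $3\eps^{5/2}$ in $w^0$ by the $O(\eps^{5/2})$ number that makes $\ip{w^0}{\hat e}=1$. The two strict inequalities at $k=0$ become equalities, which have the same consequences because $w^0\ne v^0$. Without a reset, $d^{N+1}$ is a positive multiple of $\hat e$, and the negative stepsize given by \eqref{tk} produces exactly the step $-s^0$. So the cycle persists.
\end{remark}

\subsection{The thresholds}

To cover values of $\delta$ that are not small, and the case $m=1$, we adapt the example of \cite{bdh}.

\begin{lemma}\label{lem:1d}
For every $\delta\in(0,1]$ there is a problem in $\mathcal F_1(6/\delta)$ with $n=1$ on which Algorithm~\ref{alg}, with any rule for $\beta_k$, has an orbit of period four.
\end{lemma}
\begin{proof}
Let $r\in(0,1)$ solve $r+1/r=\delta+2/\delta$, that is, $\delta(1-\delta r)=r(2-\delta r)$. Put $x^1=1-\delta(1+r)/2>0$ and $x^0=x^1+\delta$. Let $f'$ be the odd continuous function with slope $(1-\delta r)/x^1\in[1,2]$ on $[-x^1,x^1]$ and slope $r$ elsewhere. Since $2/r\le6/\delta$, the function $f$ belongs to $\mathcal F_1(6/\delta)$.

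We have $f'(x^0)=1$, $f'(x^1)=1-\delta r$ and $x^0+x^1=2-\delta r$. By \eqref{step}, each step equals $-\delta f'(x^k)/B^k$. The algorithm thus moves from $x^0$ to $x^1$ and sets $B^1=r$. It then moves to $x^1-(2-\delta r)=-x^0$ and sets $B^2=1$. The claim follows by symmetry.
\end{proof}

\begin{corollary}\label{cor:main}
Let $m\ge2$.
\begin{enumerate}
\item[\rm(i)] For SD, PRP+ and HS+,
\[
\lim_{\kappa\to\infty}\kappa^2\delta_m(\kappa)=\frac{27}{64},\qquad\text{and}\qquad \frac1{8\kappa}\le\delta_1(\kappa)\le\frac6\kappa\quad\text{for all }\kappa\ge1 .
\]
\item[\rm(ii)] For FR$_\xi$ with $1/2<\xi<1$, and for CD with $\xi=2/3$,
\[
\frac{(1-\xi)^2}{720}\le\liminf_{\kappa\to\infty}\kappa^2\delta_m(\kappa)\le\limsup_{\kappa\to\infty}\kappa^2\delta_m(\kappa)\le\frac{27}{4(1-\xi)^4}.
\]
\item[\rm(iii)] Fix a rule from {\rm(i)} or {\rm(ii)}, let $\kappa$ be large and let $R\ge2$. With any $\delta$ that is safe for $\mathcal F_m(\kappa)$, reducing $\|v^k\|$ to $\|v^0\|/R$ takes $\Omega(\kappa^2\ln R)$ iterations on some problem of this class. For the rules in {\rm(i)}, one safe $\delta$ achieves $O(n+\kappa^2\ln R)$ iterations on every problem of the class.
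\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds on $\delta_m$ and $\delta_1$ are Theorems~\ref{thm:sd}--\ref{thm:one}, and the upper bound on $\delta_1$ is Lemma~\ref{lem:1d}.

Let $C>\frac{27}{64}A^2$, and let $\delta_0>0$ be such that Theorem~\ref{thm:cycle} applies for $\delta\le\delta_0$. Suppose that $\kappa\ge6/\delta_0$ and $C/\kappa^2\le\delta\le1$. If $\delta\le\delta_0$, Theorem~\ref{thm:cycle} gives a cycle in $\mathcal F_2(\kappa)$. Otherwise Lemma~\ref{lem:1d} gives one in $\mathcal F_1(\kappa)$. Repeating an objective does not change these runs, so $\delta$ is not safe for $\mathcal F_m(\kappa)$. This proves (i) and (ii).

For (iii), take $f_i(x)=\frac12\|x\|^2$ for all $i$. Then $B^k=I$ and $\|v^k\|=(1-\delta)^k\|v^0\|$, while every safe $\delta$ is $O(\kappa^{-2})$. The upper bound is Theorem~\ref{thm:sd} with $\delta=\frac{27}{64}(\kappa+1)^{-2}$.
\end{proof}

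\begin{remark}
The factor $\kappa^2$ comes from the BFGS matrices, and a simpler choice in \eqref{tk} avoids it. Consider SD with $\delta=1/\kappa$ and the Barzilai--Borwein matrices $B^k=\eta_{k-1}I$ \cite{bb}, where $\eta_{-1}=1$. Then $t_k=\delta/\eta_{k-1}\le1/L$. The least-norm property of $v^{k+1}$ and \eqref{ball2} give
\[
\|v^{k+1}\|^2\le\|v^k-y^k\|^2\le(1-\delta\eta_k/\eta_{k-1})\|v^k\|^2 .
\]
By the arithmetic--geometric mean inequality, $\sum_{k<K}\eta_k/\eta_{k-1}\ge K\kappa^{-1/K}$. Hence $O(\kappa\ln R)$ iterations suffice on $\mathcal F_m(\kappa)$ for every $m$.
\end{remark}

\section{Conclusion and remarks}\label{sec:6}

We have studied the stepsize formula of \cite{czty} with the BFGS matrices used in its implementation and a fixed damping factor. Under Assumption~\ref{A}, and for the rules considered here, the spectral assumption of \cite{czty} can be replaced by a bound on $\delta$ that depends only on $\kappa$. With two or more objectives this bound must have order $\kappa^{-2}$. For SD, PRP+ and HS+ the optimal asymptotic constant is $27/64$, whereas one objective allows the order $\kappa^{-1}$.

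Our examples say nothing against the variant that monitors $F$ and halves $\delta$, since a cycle of this kind cannot be monotone. They show that a safeguard cannot simply be omitted above the threshold. We have not determined the optimal constants for CD and FR$_\xi$. The exact order of the threshold also remains open for FR$_\xi$ with $0<\xi\le1/2$, for the unscaled FR parameter and for the Dai--Yuan parameter.

\begin{thebibliography}{99}

\bibitem{bb} J. Barzilai, J.M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988) 141--148.

\bibitem{bdh} O. Burdakov, Y.-H. Dai, N. Huang, Stabilized Barzilai--Borwein method, J. Comput. Math. 37 (2019) 916--936.

\bibitem{bn} R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727--739.

\bibitem{czty} W. Chen, Y. Zhao, L. Tang, X. Yang, Conjugate gradient methods without line search for multiobjective optimization, arXiv:2312.02461.

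\bibitem{dai} Y.-H. Dai, Convergence properties of the BFGS algorithm, SIAM J. Optim. 13 (2002) 693--701.

\bibitem{diao} R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686, 2026.

\bibitem{fs} J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000) 479--494.

\bibitem{lp18} L.R. Lucambio P\'erez, L.F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. 28 (2018) 2690--2720.

\bibitem{lp26} L.R. Lucambio P\'erez, L.F. Prudente, On the Fletcher--Reeves and Dai--Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617, 2026.

\bibitem{masc} W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, Math. Program. 147 (2014) 253--276.

\bibitem{miettinen} K. Miettinen, Nonlinear Multiobjective Optimization, Kluwer, Boston, 1999.

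\bibitem{nesterov} Y. Nesterov, Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, Boston, 2004.

\bibitem{sz} J. Sun, J. Zhang, Global convergence of conjugate gradient methods without line search, Ann. Oper. Res. 103 (2001) 161--173.

\bibitem{svaiter} B.F. Svaiter, H\"older continuity of the steepest descent direction for multiobjective optimization, arXiv:1802.01402, 2018.

\bibitem{thg} A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307--345.

\end{thebibliography}
\end{document}
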